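# Optimal Rates for Fat-Tailed Variational Inference with Polynomial Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

No polynomial map sends a Gaussian exactly to a power law, but polynomial flows of growing degree $n$ can approximate one. We determine how fast. We first show that for products of Student-t distributions, in every dimension, the best Kullback–Leibler error is $\exp(-\Theta(n^{2/3}))$. The lower bound holds for every injective polynomial map and extends to robust regression posteriors. In one dimension, and for a single sum-of-squares layer, we also find the exact constant in the exponent. We then construct *spiral flows*, which fit the elliptical Student-t in even dimensions with error $\exp(-\Theta(n))$. No power-law target admits a faster rate. Two targets with the same tail parameter in every direction can therefore need different degrees to reach error $\varepsilon$: order $\log^{3/2}(1/\varepsilon)$ for one and $\log(1/\varepsilon)$ for the other.

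## 1 Introduction

Flow-based variational inference (VI) approximates a target density $p$ by the image $f_*\gamma$ of a simple base distribution under an invertible map $f$. The usual base is the standard Gaussian $\gamma$. If $f$ is Lipschitz, then $f_*\gamma$ has light tails (Jaini et al., 2020). Polynomial flows, such as sum-of-squares (SOS) flows (Jaini et al., 2019), are not Lipschitz, and Jaini et al. (2020) observed that they can fit Student-t quantiles well. Yet Liang, Hodgkinson and Mahoney (2022, Corollary 3.4) proved that no polynomial of finite degree turns exponential-type tails into power-law tails.

Their result rules out zero error. It does not say how large the error must be, which is what the evidence lower bound (ELBO) measures. We supply the optimal quantitative version for Gaussian bases.

Comparing tails shows that the error at degree $n$ is at least $e^{-Cn}$ (Proposition 3.1). No argument based on tail parameters alone can give more, because spiral flows attain this rate on the elliptical Student-t (Theorem 3.6).

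For the synthetic targets of Liang et al., namely the Cauchy law and its product with a Gaussian, the true error is much larger: $\exp(-\Theta(n^{2/3}))$ (Theorem 3.2 and Corollary 3.4). The cause is the set of complex singularities of the target density. In one dimension, the nearest complex singularity of the quantile map fixes the exact constant (Theorem 3.3).

The main difficulty is the lower bound in dimension $d\ge2$. There are infinitely many exact transport maps, and a good flow need not be close to any chosen one. Spiral flows show that this freedom can change the rate.

### Related Work

**Fat tails in flows.** Fat-tailed bases were proposed by Jaini et al. (2020), Liang et al. (2022) and Laszkiewicz et al. (2022). Hickling and Prangle (2024) use a non-Lipschitz final layer. Tam et al. (2026) bound from below the Jacobian moments of maps to heavy-tailed targets, without a Lipschitz assumption. To our knowledge, no sharp relation between polynomial degree and error was known for a fat-tailed target.

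**Polynomial transport maps.** Polynomial maps are standard in transport-based Bayesian computation (Marzouk et al., 2016). Zech and Marzouk (2020) prove exponential convergence for analytic densities on a cube. Baptista et al. (2023) give a general framework for upper bounds. Both approximate one chosen exact map, so their method cannot bound the error of all flows from below.

**Techniques.** The exponent $2/3$ in our upper bound comes from balancing a truncation length against the width of a strip of analyticity. This balance is known in spectral methods and quadrature (Boyd, 1982; Trefethen, 2022). The sharp converse uses Darboux's method.

The multivariate lower bound follows the pattern of Landau–Picard theorems in value distribution theory (Carlson and Griffiths, 1972). It uses a logarithmic derivative estimate in the manner of Nevanlinna and a point selection in the manner of Zalcman and Brody. The additional work is to run this argument when the transport equation holds only approximately, in total variation, and only at real points.

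Spiral flows combine the radial map behind Bailey's (1994) Student-t sampler with a radius-dependent rotation. Such rotations appear in nonlinear ICA (Hyvärinen and Pajunen, 1999) and, for another purpose, in Appendix D of Liang et al.

## 2 Polynomial flows for fat-tailed variational inference

### 2.1 Polynomial variational families

Let $\varphi$ be the density of $\gamma=\mathcal N(0,I_d)$, and let $\Phi$ be the univariate Gaussian distribution function.

**Definition 2.1.** A *polynomial flow of degree $n$* is an injective map $f:\mathbb R^d\to\mathbb R^d$ whose components are polynomials of total degree at most $n$. The *variational gap* is
$$\mathrm{Gap}_n(p)=\inf_f \mathrm{KL}(f_*\gamma\,\|\,p),$$
where the infimum is over these flows.

The gap equals the log evidence minus the best ELBO. It is unchanged by invertible affine transformations of the target. The definition covers any composition of invertible polynomial layers, with $n$ the degree of the composition.

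**Definition 2.2.** An *SOS layer of degree $n$* is a map whose $j$th component is a strictly increasing polynomial of degree at most $n$ in $x_j$. Its coefficients may be arbitrary measurable functions of $x_1,\dots,x_{j-1}$. The corresponding gap is $\mathrm{Gap}_n^{\rm SOS}(p)$.

A polynomial flow has open image, so $J=\det Df$ is nonzero almost everywhere. Put $w=p(f)|J|/\varphi$. A change of variables gives
$$\mathrm{KL}(f_*\gamma\|p)=-\int\log w\,d\gamma,\qquad \int|w-1|\,d\gamma\le2\,\mathrm{TV}(f_*\gamma,p).\tag{1}$$
By Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$, lower bounds in total variation also bound the gap.

### 2.2 Fat-tailed targets

For $\nu>0$, let $t_{\nu,d}$ be the elliptical Student-t law on $\mathbb R^d$, scaled to have density proportional to $(1+|y|^2)^{-(\nu+d)/2}$. Write $t_\nu=t_{\nu,1}$ and $t_\infty=\mathcal N(0,1)$.

Following Liang et al., $\mathcal L^1_\alpha$ is the class of random variables with $\mathbb P(|Y|\ge t)=\Theta(t^{-\alpha})$. Every nonzero projection of $t_{\nu,d}$, and of the product $t_\nu^{\otimes d}$, lies in $\mathcal L^1_\nu$. Both laws are thus tail-isotropic in their sense, with the same parameter.

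## 3 The variational gap of polynomial flows

We now state the results, which are proved in Appendix A. Constants $c,C>0$ depend only on the target unless stated otherwise.

### 3.1 Lower bounds and sharp rates

We begin with what tail comparison gives. It is a routine consequence of hypercontractivity.

**Proposition 3.1 (Tail comparison).** Let $Y\sim p$, and suppose $\langle v,Y\rangle\in\mathcal L^1_\alpha$ for some $v$ and $\alpha>0$. For every $m$ and every polynomial map $f:\mathbb R^m\to\mathbb R^d$ of degree at most $n$, we have $\mathrm{TV}(f_*\gamma,p)\ge e^{-Cn}$.

Our main result is a stronger obstruction for targets with Student-t factors.

**Theorem 3.2 (Lower bound for all polynomial flows).** Let $\nu_1,\dots,\nu_d\in(0,\infty]$, with at least one finite and at most one infinite. Let
$$p(y)\ \propto\ \prod_{j=1}^d t_{\nu_j}(y_j)\ \prod_k Q_k(y)^{-s_k}.$$
The second product is finite and may be empty. Each $s_k$ is positive, and each $Q_k$ is a real polynomial with $Q_k\ge1$ on $\mathbb R^d$. Then, for all large $n$, every polynomial flow of degree $n$ satisfies
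$$\mathrm{TV}(f_*\gamma,p)\ge\exp(-Cn^{2/3}).$$

Informally, a more accurate flow would nearly solve $p(f)|J|=\varphi$ on a real cube of side about $n^{1/3}$. Its degree is low enough that the equation would persist on a large complex ball. We show that this is impossible.

In one dimension the constant can be identified. Let $F$ be the distribution function of $t_\nu$, and let $T=F^{-1}\circ\Phi$ be the quantile map. Define
$$b_\nu=\sup\{b: T\text{ extends holomorphically to }|\operatorname{Im}z|<b\}.$$

**Theorem 3.3 (Exact constant).** For $0<\nu<\infty$ we have $0<b_\nu<\infty$, and
$$\lim_{n\to\infty}n^{-2/3}\log\mathrm{Gap}_n(t_\nu)=-(2b_\nu^2)^{1/3}.$$

**Corollary 3.4 (Product targets).** Let $p=\bigotimes_j t_{\nu_j}$, with the $\nu_j$ as in Theorem 3.2. Let $b$ be the minimum of $b_{\nu_j}$ over finite $\nu_j$. Then
$$\mathrm{Gap}_n(p)=\exp(-\Theta(n^{2/3})),\qquad \log \mathrm{Gap}^{\rm SOS}_n(p)\sim-(2b^2)^{1/3}n^{2/3}.$$

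### 3.2 Elliptical fat tails and spiral flows

Identify $\mathbb R^2$ with $\mathbb C$. The radial map from $\gamma$ to $t_{\nu,2}$ is determined by $1+|y|^2=e^{|z|^2/\nu}$. Solving for $|y|$ requires a square root, which has complex branch points. Letting the angle of $y$ turn with the radius removes the square root.

Let $E_m(x)=\sum_{l\le m}x^l/l!$, with $m$ odd. Its derivative $E_{m-1}$ is an even-degree Taylor polynomial of $e^x$, and so is positive on $\mathbb R$. Hence $(E_m(x)-1)/x$ is a positive polynomial. Pairing its conjugate roots gives a complex polynomial $A_m$ of degree $(m-1)/2$ with
$$x\,|A_m(x)|^2=E_m(x)-1\qquad(x\in\mathbb R).$$

**Definition 3.5 (Spiral flow).** Let $d=2k$ and identify $\mathbb R^d$ with $\mathbb C^k$. Put $\mu_j=\nu+2(j-1)$ and $x_j=|z_j|^2/\mu_j$. The *spiral flow* has components
$$f_j(z)=\frac{z_j}{\sqrt{\mu_j}}\,A_m(x_j)\prod_{l<j}E_m(x_l/2),\qquad j=1,\dots,k.$$

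**Theorem 3.6 (Elliptical targets).** The spiral flow is a polynomial diffeomorphism of degree at most $(d-1)m$, and $\mathrm{KL}(f_*\gamma\|t_{\nu,d})\le Ce^{-cm}$. Hence $\mathrm{Gap}_n(t_{\nu,d})=\exp(-\Theta(n))$ for every even $d$.

**Corollary 3.7 (Two separations).**

1. In every dimension, $\mathrm{Gap}^{\rm SOS}_n(t_{\nu,d})=\exp(-\Theta(n^{2/3}))$.
2. For $p$ as in Corollary 3.4, the best KL error over polynomial maps $\mathbb R^{2d}\to\mathbb R^d$ of degree at most $n$ is $\exp(-\Theta(n))$.

| Target | One SOS layer | Any polynomial flow | Extra latent coordinates allowed |
|---|---|---|---|
| Product Student-t | $n^{2/3}$ | $n^{2/3}$ | $n$ |
| Elliptical Student-t, $d$ even | $n^{2/3}$ | $n$ | $n$ |

*Table 1. The order of $\log(1/\text{best KL error})$ at degree $n$.*

## 4 Examples

### 4.1 Cauchy and tail-anisotropic targets

For the Cauchy law, $T=-\cot(\pi\Phi)$, so
$$b_1=\min\{|\operatorname{Im}z|:\Phi(z)\in\mathbb Z\}.$$
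The best achievable ELBO is thus governed by the complex points at which the Gaussian distribution function takes integer values.

Figure 1 of Liang et al. uses the tail-anisotropic target $\mathcal N(0,1)\otimes t_1$. By Corollary 3.4, degree $\Theta(\log^{3/2}(1/\varepsilon))$ is necessary and sufficient for gap $\varepsilon$. Mixing the two coordinates cannot improve this order.

### 4.2 Robust Bayesian regression

Consider linear regression with independent Student-t priors and Student-t noise of known scale. Each observation contributes a factor $Q_k^{-s_k}$ to the posterior, where $Q_k$ is one plus a squared scaled residual. Theorem 3.2 therefore applies to every dataset: gap $\varepsilon$ requires degree $\Omega(\log^{3/2}(1/\varepsilon))$. We do not claim a matching upper bound for these posteriors.

## 5 Conclusion

We have turned the impossibility result for polynomial flows into matching upper and lower bounds. Tail decay imposes an exponential floor on the error, and spiral flows reach it. Product Student-t targets face a stronger barrier that tail parameters do not detect. The rate over all polynomial flows remains open for elliptical targets in odd dimension $d\ge3$, and for products with two or more Gaussian factors. The exact constant over all flows is also open when $d\ge2$.

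## Appendix A. Proofs

### A.1 Classical tools

Let $P$ be a univariate polynomial of degree at most $D$, and put $\|P\|=\max_{[-M,M]}|P|$.

- **Markov.** $\|P'\|\le D^2\|P\|/M$.
- **Bernstein.** For complex $|z|<M$,
$$|P(z)|\le\|P\|e^{D|\operatorname{Im}\arcsin(z/M)|}\le\|P\|\exp\Big(\frac{D|\operatorname{Im}z|}{\sqrt{M^2-|z|^2}}\Big).\tag{2}$$
For real $|x|\ge M$, $|P(x)|\le\|P\|(2|x|/M)^D$.
- **Cartan** (Levin, 1964, Chapter I, Theorem 11). Let $h$ be entire with $h(0)=1$, and let $0<\eta<1/2$. On $|\zeta|\le\rho$, outside discs whose radii sum to at most $\eta\rho$,
$$\log|h(\zeta)|\ge-C\log(1/\eta)\,\log\max_{|\zeta'|\le2e\rho}|h(\zeta')|,$$
where $C$ is absolute.

We also use the following standard estimate.

**Lemma A.1.** Let $v$ be subharmonic on $\mathbb R^m$, $m\ge2$. Suppose $v(a)\ge0$ and $v\le S$ on the ball $\mathbb B_\rho$ centred at $a$. Then for $0<\sigma<\rho$,
$$\int_{\mathbb B_{\rho-\sigma}}|\nabla v|\le C_mS\rho^m/\sigma.$$

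*Proof.* The sub-mean inequality gives $\int_{\mathbb B_\rho}|v|\le2\int_{\mathbb B_\rho} v^+\le CS\rho^m$. Testing the positive measure $\Delta v$ against a cutoff gives $\Delta v(\mathbb B_{\rho-\sigma/2})\le CS\rho^m/\sigma^2$.

Let $k_1$ be the gradient of the fundamental solution, smoothly cut off between radii $\sigma/4$ and $\sigma/2$. Then $\Delta k_1=\nabla\delta_0+k_2$, with $\|k_1\|_1\le C\sigma$ and $\|k_2\|_1\le C/\sigma$. The claim follows from $\nabla v=k_1*\Delta v-k_2*v$. ∎

### A.2 Proof of Proposition 3.1

Let $P=\langle v,f\rangle$. Gaussian hypercontractivity (Janson, 1997, Theorem 5.10) states that $\|P\|_q\le(q-1)^{n/2}\|P\|_2$ for $q\ge2$. Taking $q=4$, the Paley–Zygmund inequality gives
$$\gamma(|P|\ge\|P\|_2/2)\ge\tfrac9{16}\,9^{-n}.$$
We may assume $\mathrm{TV}\le9^{-n}/4$. Then $\mathbb P(|\langle v,Y\rangle|\ge\|P\|_2/2)\ge9^{-n}/4$, so $\|P\|_2\le e^{Cn}$.

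Taking $q=\alpha+2$ gives $\gamma(|P|\ge t)\le e^{Cn}t^{-\alpha-2}$. At $t=e^{C'n}$ with $C'$ large, this is at most half of $\mathbb P(|\langle v,Y\rangle|\ge t)$. That probability is at least $ct^{-\alpha}$, so $\mathrm{TV}\ge ct^{-\alpha}/2$. ∎

### A.3 Proof of Theorem 3.2

**Setup.** Renumber the coordinates and factors so that $p\propto e^{-U}\prod_kQ_k^{-s_k}$, where
$$Q_j=1+y_j^2,\qquad s_j=(\nu_j+1)/2\qquad(j\le d').$$
Either $d'=d$ and $U=0$, or $d'=d-1\ge1$ and $U=y_d^2/2$. Put $\kappa=\min\{1/2,\nu_1,\dots,\nu_d\}$. The density $p$ is bounded, and $p(|y|>t)\le Ct^{-\kappa}$.

We choose parameters in this order: $R\ge1$ large in terms of $p$, then $L$ large, then $n$ large. Constants $C$ depend only on $p$. Constants $C_R$ may also depend on $R$, but not on $L$. Set
$$M=n^{1/3},\qquad N=M^2=n/M,\qquad\varepsilon=e^{-LN}.$$
Suppose, for a contradiction, that $\mathrm{TV}(f_*\gamma,p)\le\varepsilon$.

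Extend $f$ to $\mathbb C^d$, and write $z\cdot z=\sum z_j^2$. Define
$$H=J\prod_kQ_k(f),\qquad u=\log|J|-\sum_ks_k\log|Q_k(f)|+\operatorname{Re}\big(\tfrac12z\cdot z-U(f)\big)+c_0.$$
The constant $c_0$ depends only on $p$ and is chosen so that $u=\log w$ on $\mathbb R^d$. Define also
$$G=H\Big(\frac{\nabla J}J-\sum_ks_k\frac{\nabla(Q_k\circ f)}{Q_k\circ f}+z-\nabla(U\circ f)\Big).$$
Both $H$ and the components of $G$ are polynomials of degree at most $Cn$. Where $H\ne0$, the gradient of $u$ on $\mathbb C^d=\mathbb R^{2d}$ has length $|G|/|H|$. At real points, $G_j=H\,\partial_ju$.

By (1), $\gamma(|u|>\sigma)\le4\varepsilon/\sigma$ for $0<\sigma\le1$. Also $\gamma(|f|>t)\le Ct^{-\kappa}+\varepsilon$. We can therefore fix $a\in\mathbb R^d$ with
$$|a|\le C,\qquad|f(a)|\le C,\qquad|u(a)|\le1.$$
Since $p$ is bounded and $Q_k\ge1$, it follows that $|H(a)|\ge1/C$.

Let $\mathbb B_r\subset\mathbb C^d$ be the closed ball of radius $r$ about $a$. Write $\langle y\rangle=(1+|y|^2)^{1/2}$, and put
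$$\tau=1+\sum_{j=1}^d\log\langle f_j\rangle,\qquad S(r)=\max_{\mathbb B_r}\tau.$$
The function $\tau$ is plurisubharmonic and at least $1$.

**Lemma A.2 (The equation persists on a complex ball).** There is $K_R$, depending only on $p$ and $R$, such that $S(288R)\le K_RN$ and $|G|\le e^{(K_R-L/4)N}$ on $\mathbb B_{288R}$.

*Proof.* Let $I=[-M,M]^d$, on which $\varphi\ge e^{-dN}$. By Markov's inequality, a polynomial of degree at most $Cn$ has modulus at least half its maximum on a subset of $I$ of volume at least $n^{-C}$. This volume exceeds $e^{-N}$. So a bound on such a polynomial outside a set of volume $e^{-N}$ holds on all of $I$, up to a factor $2$.

For large $C$ and $L$, we have $\gamma(|f|>e^{CN})\le e^{-(d+1)N}$. Hence $|f|\le e^{CN}$ on $I$. Markov's inequality then gives $|H|\le e^{CN}$ on $I$.

Let $\sigma=\sqrt\varepsilon$. The set $I\cap\{|u|>\sigma\}$ has volume at most $4\sigma e^{dN}$. On almost every line parallel to the $j$th axis, $\partial_ju=G_j/H$ is a rational function of degree at most $Cn$. Such a line splits into at most $Cn$ intervals on which $u$ is smooth and monotone. On each interval, the integral of $|\partial_ju|$ over $\{|u|\le\sigma\}$ is at most $2\sigma$. Thus
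$$\int_{I\cap\{|u|\le\sigma\}}|\partial_ju|\le CnM^{d-1}\sigma.$$
It follows that $|\partial_ju|\le\sqrt\sigma$ outside a set of volume
$$4\sigma e^{dN}+CnM^{d-1}\sqrt\sigma\le e^{-N}.$$
Therefore $|G_j|\le e^{CN}\varepsilon^{1/4}$ on all of $I$.

Finally, apply (2) in each variable. Passing from $I$ to $\mathbb B_{288R}$ costs a factor $e^{C_Rn/M}=e^{C_RN}$. ∎

Call a pair $(r,\delta)$ *admissible* if
$$1\le r\le24R,\qquad0<\delta\le\tfrac16,\qquad S(12r)\log(1/\delta)\le2K_RN.$$
For a unit vector $\theta\in\mathbb C^d$, call the circle $\{a+\zeta\theta:|\zeta|=\rho\}$ *good* if $H\ne0$ and $|u|\le2$ on it.

**Lemma A.3 (Most circles are good).** Let $(r,\delta)$ be admissible. For every $\theta$, the radii $\rho\le2r$ whose circles are not good have measure at most $\delta r/2$.

*Proof.* Let $h(\zeta)=H(a+\zeta\theta)$. Since $4er+1\le12r$, Cauchy's estimates give $\log|h/h(0)|\le CS(12r)$ on $|\zeta|\le4er$. Apply Cartan's estimate with radius $2r$ and $\eta=\delta/8$. Except for a set of radii of measure at most $\delta r/2$, we obtain $|h|\ge e^{-C_RN}$ on the whole circle $|\zeta|=\rho$.

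We next connect $0$ to such a circle by a short path on which $|h|\ge|h(0)|$. If $h$ is constant, a radius will do. Otherwise, lift the ray $\{th(0):t\ge1\}$ under the polynomial $h$, starting at $0$. The lift is an injective unbounded path. It lies in the real algebraic curve $\operatorname{Im}(h/h(0))=0$, which has degree at most $Cn$. By Crofton's formula, its part in $|\zeta|\le2r$ has length at most $Cnr$.

Stop the path when it first meets the circle. For $L$ large in terms of $R$, Lemma A.2 gives $|\nabla u|=|G|/|H|\le e^{-N}$ on both the path and the circle. Hence $|u|\le1+Cnre^{-N}\le2$ on the circle. ∎

**Lemma A.4 (Growth inequality).** Put $A=4d+2$. There is $C_0$, depending only on $p$, such that every admissible pair satisfies
$$S(r)^2\le C_0\,\delta^{-A}\,r^{-1/(2d+2)}\,S\big((1+6\delta)r\big).$$

*Proof.* Write $r_l=(1+l\delta)r$ and $S'=S(r_6)$. Note that $r_6\le2r$.

*Step 1: a pointwise inequality.* For $j\le d'$, set
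$$\lambda_j=\frac{|\nabla f_j|}{|f_j-\mathrm i|}+\frac{|\nabla f_j|}{|f_j+\mathrm i|}.$$
For complex $y$ we have $|y-\mathrm i|+|y+\mathrm i|\ge\langle y\rangle$. Thus $|\nabla f_j|\le\lambda_j|Q_j(f)|/\langle f_j\rangle$. Using also $|Q_j(f)|\le\langle f_j\rangle^2$, we get
$$\log|\nabla f_j|-\min(s_j,1)\log|Q_j(f)|\le\log\lambda_j-\min(\nu_j,1)\log\langle f_j\rangle.$$
If $d'=d-1$, set $\lambda_d=|\nabla f_d|\langle f_d\rangle^{1/2}$. Hadamard's inequality $|J|\le\prod_j|\nabla f_j|$ now gives, wherever $H\ne0$,
$$u+V+\kappa(\tau-1)\le\sum_{j=1}^d\log\lambda_j,\tag{3}$$
where
$$V=\sum_{j\le d'}(s_j-1)^+\log|Q_j(f)|+\sum_{k>d'}s_k\log|Q_k(f)|+\operatorname{Re}\big(U(f)-\tfrac12z\cdot z\big)-c_0.$$
The function $V$ is plurisubharmonic, and $V(a)\ge-C$.

*Step 2: averaging the left side.* Choose $\theta$ uniformly on the unit sphere. Then choose $\rho$ uniformly among its good radii in $[r_1,r_2]$, which have measure at least $\delta r/2$ by Lemma A.3. Let $\mu$ be the law of $a+\rho\theta$. It is a mixture of uniform measures on good circles, and its Lebesgue density is at most $C/(\delta r^{2d})$.

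Let $\bar\tau$ be the mean of $\tau$ on $\partial\mathbb B_{r_1}$. Goodness, together with subharmonicity on each complex line, gives
$$\int u\,d\mu\ge-2,\qquad\int V\,d\mu\ge-C,\qquad\int\tau\,d\mu\ge\bar\tau.\tag{4}$$

*Step 3: the Student-t coordinates.* For $j\le d'$, the functions $v_\pm=\log|f_j\pm\mathrm i|$ are subharmonic and at most $\tau$. They are nonnegative at $a$, because $f_j(a)$ is real. Moreover, $\lambda_j=|\nabla v_+|+|\nabla v_-|$. Apply Lemma A.1 on $\mathbb B_{r_3}$ with $\sigma=\delta r$, followed by Jensen's inequality:
$$\int\log\lambda_j\,d\mu\le\log\int\lambda_j\,d\mu\le\log\frac{CS'}{\delta^2r}.\tag{5}$$

*Step 4: the Gaussian coordinate, if present.* On any complex line through $a$, take a good circle with radius in $[r_4,r_5]$. On this circle,
$$\tfrac12\operatorname{Re}f_d^2\le\log|J|-\sum_ks_k\log|Q_k(f)|+Cr^2.$$
Cauchy's estimates give $\log|J|\le CS'/\delta$. Each $\log|Q_k(f)|$ is at most $CS'$. Its mean is at least $\log Q_k(f(a))\ge0$, so its mean absolute value is at most $CS'$.

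The mean of $(\operatorname{Re}f_d^2)^+$ is therefore at most $Cr^2S'/\delta$. The same bound holds for $|\operatorname{Re}f_d^2|$, since $\operatorname{Re}f_d^2$ has mean $f_d(a)^2\ge0$. The Schwarz integral formula, applied on every line, gives $|f_d|^2\le Cr^2S'/\delta^2$ on $\mathbb B_{r_3}$. By Cauchy's estimates, $|\nabla f_d|\le CS'/\delta^2$ on $\mathbb B_{r_2}$. Hence
$$\lambda_d\le Cr^{1/2}(S'/\delta^2)^2\quad\text{on }\mathbb B_{r_2}.\tag{6}$$

*Step 5: combining the bounds.* Integrate (3) against $\mu$ and use (4)–(6). Since $d'\ge1$, in both cases
$$\kappa\bar\tau\le C+(d+1)\log(S'/\delta^2)-\tfrac12\log r=(d+1)\log\big(C'S'\delta^{-2}r^{-1/(2d+2)}\big).$$
Using $\log x\le\sqrt x$, we obtain $\bar\tau^2\le CS'\delta^{-2}r^{-1/(2d+2)}$. Finally, $\tau$ is positive and subharmonic, so the Poisson kernel bound gives $S(r)\le C\delta^{-2d}\bar\tau$. ∎

**End of the proof.** The pair $(24R,1/6)$ is admissible by Lemma A.2. Lemma A.4 then gives
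$$S(24R)\le C_R\sqrt N.\tag{7}$$

Choose $r\in[R,2R)$ maximizing $(2-r/R)^AS(r)$. Put $\Delta=2-r/R$ and $\delta=\Delta/24$. Comparison with the radius $R$ shows that $\Delta^AS(r)\ge1$. By (7), $1/\delta\le C_R\sqrt N$, and so
$$S(12r)\log(1/\delta)\le C_R\sqrt N\log N.$$
Thus $(r,\delta)$ is admissible for large $n$.

We have $(1+6\delta)r\le r+\Delta R/2$, so maximality gives $S((1+6\delta)r)\le2^AS(r)$. Lemma A.4 now yields
$$1\le\Delta^AS(r)\le48^AC_0R^{-1/(2d+2)}.$$
Since $C_0$ does not depend on $R$, this is false when $R$ is chosen large enough. ∎

### A.4 Proof of Theorem 3.3

Write $p=t_\nu$, $b=b_\nu$, $\bar F=1-F$ and $\bar\Phi=1-\Phi$. In this subsection, constants may also depend on auxiliary parameters that are fixed before $n\to\infty$.

**Behaviour of $T$ at infinity.** The function $\bar F(y)^{1/\nu}$ extends holomorphically in the variable $1/y$ near $0$, where it has a simple zero. Let $\psi$ be its local inverse. Then $T(x)=1/\psi(\bar\Phi(x)^{1/\nu})$ for large $x$.

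In any horizontal strip, $\bar\Phi(z)\sim\varphi(z)/z$ as $\operatorname{Re}z\to+\infty$. So $T$ extends to the far right part of the strip, and there
$$T(z)\sim c\,z^{1/\nu}e^{z^2/2\nu},\qquad T'(z)\sim(c/\nu)\,z^{1+1/\nu}e^{z^2/2\nu}.\tag{8}$$
Since $T$ is odd and real analytic, it follows that $b>0$.

**Upper bound.** Fix $0<b'<b$ and put $M=(4b'n)^{1/3}$, so that $M^2/2=(2b'^2)^{1/3}n^{2/3}$. By (8), the function $h(z)=T'(z)e^{-z^2/2\nu}$ grows at most polynomially on $|\operatorname{Im}z|\le b'$. It is bounded below by a positive constant on $\mathbb R$. We approximate each factor of $T'=e^{x^2/2\nu}h$ by a polynomial that is positive on all of $\mathbb R$.

For the first factor, take $W(x)=E_l(x^2/2\nu)\ge1$ with $l=\lceil CM^2\rceil$. For large $C$, its relative error on $[-M,M]$ is at most $e^{-M^2}$.

For the second, let $m$ be the largest even integer with $m+2l+1\le n$, so that $m\sim n$. Define $\theta_0$ by $\sinh\theta_0=b'/M$. Expand $h=\sum_ka_k\mathrm{Ch}_k(x/M)$ in Chebyshev polynomials. The series converges inside the ellipse with foci $\pm M$ and semi-minor axis $b'$. Its coefficients satisfy $|a_k|\le Ke^{-k\theta_0}$ with $K=M^C$. Let $q_0$ be the partial sum through degree $m$, and put
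$$\eta=6(m+1)Ke^{-m\theta_0}=e^{-(1+o(1))M^2/4},\qquad q=q_0+2\eta\,\mathrm{Ch}_m(x/M).$$
On $[-M,M]$ we have $|q-h|\le3\eta$.

Now let $|x|=M\cosh\theta$ with $\theta\ge0$. Then $|\mathrm{Ch}_k(x/M)|\le e^{k\theta}$ and $\mathrm{Ch}_m(x/M)\ge e^{m\theta}/2$. There are two cases.

- If $\theta\ge\theta_0-1/m$, then $|q_0(x)|\le e(m+1)Ke^{m(\theta-\theta_0)}\le\eta\,\mathrm{Ch}_m(x/M)$.
- If $\theta<\theta_0-1/m$, the series converges to $h(x)>0$, and $|h(x)-q_0(x)|\le mKe^{m(\theta-\theta_0)}\le\eta\,\mathrm{Ch}_m(x/M)$.

Thus $q\ge\eta$ on $\mathbb R$ for large $n$. The polynomial $P(x)=\int_0^xqW$ is therefore an increasing bijection of degree at most $n$.

On $[-M,M]$ we have $P'=T'(1+O(\eta))$, and hence $P=T(1+O(\eta))$. It follows that $w=p(P)P'/\varphi=1+O(\eta)$ there. Since $\int w\,d\gamma=1$,
$$\mathrm{KL}(P_*\gamma\|p)=\int(w-1-\log w)\,d\gamma\le C\eta^2+\int_{|x|>M}(w-\log w)\,d\gamma.$$
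The integral of $w$ over $|x|>M$ is at most $2\bar F(T(M)/2)\le C\bar\Phi(M)$. On this region, $P'\ge\eta$ and $|P|\le e^{CM^2}(2|x|/M)^n$, so $-\log w\le Cn|x|$. Altogether,
$$\mathrm{Gap}_n(p)\le e^{-(1+o(1))M^2/2}.$$
This holds for every $b'<b$. Theorem 3.2 with $d=1$ therefore forces $b<\infty$. Letting $b'\uparrow b$ proves the upper bound.

The lower bound requires information about the singularities of $T$.

**Lemma A.5.** Fix $\Lambda>1/(2\nu)$, and let $g(\xi)=\int T(x)e^{-\Lambda x^2+\mathrm i\xi x}dx$. There are $\ell$ and $C$ such that, for all large $\xi$,
$$\max_{[\xi,\xi+\ell]}|g|\ge\xi^{-C}e^{-b\xi}.$$

*Proof.* Fix $z_0$ with $\operatorname{Im}z_0=b$, and approach it vertically from below. The identity $p(T)T'=\varphi$ continues analytically along paths in the strip that avoid the discrete set $\{T=\pm\mathrm i\}$. So the image of the vertical segment under $T$ has finite length in the metric $|1+y^2|^{-(\nu+1)/2}|dy|$. This metric is locally bounded below on $\mathbb C$. Hence $T(z)$ converges to a point $y_0$ of the Riemann sphere.

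In a local coordinate $\omega$ vanishing at $y_0$, the form $p(y)\,dy$ is $\omega^{\beta-1}d\omega$ times a nonvanishing holomorphic function. Here $\beta=\nu$ at $\infty$, $\beta=(1-\nu)/2$ at $\pm\mathrm i$, and $\beta=1$ elsewhere. Finite length forces $\beta>0$. After a change of coordinate, each branch of $p(y)\,dy$ is a nonzero constant multiple of $d(\omega^\beta)$.

Thus, near $z_0$, on each piece of the segment where $T\ne y_0$, the function $\omega(T)^\beta-c\,\Phi$ is constant for some $c\ne0$. Since $\Phi'(z_0)\ne0$, the function $\Phi$ is injective near $z_0$, and so $\omega(T)$ cannot vanish at both ends of such a piece. Therefore
$$\omega(T(z))^\beta=c\,(\Phi(z)-\Phi(z_0))$$
on a final piece of the segment. This formula continues $T$ to a disc about $z_0$ slit vertically upward. It shows that either $T$ is holomorphic at $z_0$, or
$$T(z)=\text{const}+c'(z-z_0)^\lambda(1+o(1)),\qquad c'\ne0,\quad\lambda\in\mathbb R\setminus\{0,1,2,\dots\}.$$
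The exponent is $\lambda=1/\beta$ for finite $y_0$, and $\lambda=-1/\nu$ for $y_0=\infty$.

The singular points on the line $\operatorname{Im}z=b$ therefore have no finite accumulation point. By (8) there are finitely many, say $z_j$ with exponents $\lambda_j$. There is at least one. Otherwise compactness, (8) and reflection would extend $T$ to a wider strip.

Move the contour defining $g$ slightly above this line, with a loop of radius $1/\xi$ around each $z_j$ and along its slit. Hankel's formula shows that the $j$th loop contributes
$$\xi^{-\lambda_j-1}e^{\mathrm i\xi z_j}(c_j+o(1)).$$
Here $c_j\ne0$, because $1/\Gamma(-\lambda_j)\ne0$. The horizontal parts are exponentially smaller. With $\lambda=\min_j\lambda_j$, we obtain
$$g(\xi)=\xi^{-\lambda-1}e^{-b\xi}\Big(\sum_{j:\lambda_j=\lambda}c_je^{\mathrm i\xi\operatorname{Re}z_j}+o(1)\Big).$$
The frequencies in the sum are distinct. For large $\ell$, its mean square on every interval of length $\ell$ is therefore bounded below by a positive constant. ∎

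**Lower bound.** Fix $b''>b$ and put $M=(4b''n)^{1/3}$. Suppose that, for infinitely many $n$, some flow $P$ of degree $n$ has KL error at most $e^{-M^2/2}$. By symmetry of $\gamma$, we may take $P$ increasing. Fix $0<\delta<1/4$ and put $M'=(1-\delta)M$.

KL divergence dominates squared Hellinger distance. Applying this to the event $[P(x),\infty)$ gives
$$\big|\bar F(P(x))^{1/2}-\bar\Phi(x)^{1/2}\big|\le e^{-M^2/4}.$$
For $0\le x\le M'$, it follows that
$$\bar F(P(x))/\bar F(T(x))=1+O\big(e^{-M^2/4}\bar\Phi(x)^{-1/2}\big),$$
and the error term tends to zero uniformly. On $y\ge-1$, the function $-(\log\bar F)'(y)$ is comparable to $1/(2+y)$. Use this and (8), and argue symmetrically for $x<0$. For a constant $K>1/\nu$, we get
$$|P(x)-T(x)|\le Ce^{Kx^2-M^2/4},\qquad|P(x)|\le e^{KM^2}\qquad(|x|\le M').\tag{9}$$

Choose $\Lambda$ with $\Lambda\delta^2(1-\delta)^2\ge K+2$. Consider the rectangle with base $[-\delta M',\delta M']$ and constant height $4b''(K+2)/\delta$. For large $n$, inequalities (2) and (9) give
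$$|P(z)|\le\exp\big(KM^2+(1+\delta)n\operatorname{Im}z/M'\big)$$
on this rectangle.

Let $\xi\ge\xi_n:=(1+2\delta)n/M'$. Then $P(z)e^{-\Lambda z^2+\mathrm i\xi z}=O(e^{-2M^2})$ on the top and on both vertical sides. By Cauchy's theorem, its integral over the base is $O(e^{-M^2})$. By (9), replacing $P$ with $T$ changes this integral by $O(e^{-M^2/4})$. Extending the latter integral to $\mathbb R$ adds $O(e^{-M^2})$. Hence
$$|g(\xi)|\le Ce^{-M^2/4}\qquad\text{for all }\xi\ge\xi_n.$$

Lemma A.5 now gives $M^2/4\le b\,\xi_n+O(\log n)$. Letting $n\to\infty$ yields
$$b''\le b\,\frac{1+2\delta}{1-\delta},$$
which is false for small $\delta$. So $\mathrm{Gap}_n(p)\ge\exp(-(2b''^2)^{1/3}n^{2/3})$ for all large $n$. Letting $b''\downarrow b$ completes the proof. ∎

### A.5 Proof of Corollary 3.4

Under an SOS layer, the earlier outputs determine the earlier inputs. The conditional law of the $j$th output is therefore the image of $\mathcal N(0,1)$ under an increasing polynomial of degree at most $n$. The chain rule for KL divergence gives
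$$\mathrm{Gap}^{\rm SOS}_n(p)\ge\sum_j\mathrm{Gap}_n(t_{\nu_j}).$$
Coordinatewise maps give equality, and Theorem 3.3 gives the asymptotics. These maps are also polynomial flows, which proves the upper bound on $\mathrm{Gap}_n(p)$. The lower bound follows from Theorem 3.2 and Pinsker's inequality. ∎

### A.6 Proof of Theorem 3.6

Consider the planar map $z\mapsto z\mu^{-1/2}A_m(x)$, where $x=|z|^2/\mu$. In the coordinates (squared radius, angle), it is
$$(\mu x,\vartheta)\mapsto\big(E_m(x)-1,\ \vartheta+\arg A_m(x)\big).$$
It is thus a bijection, with Jacobian $\mu^{-1}E_{m-1}(x)>0$.

The spiral flow is block triangular, and its diagonal blocks are these maps multiplied by positive factors. It is therefore a diffeomorphism. Its degree is at most $m+2m(k-1)=(d-1)m$, and
$$J=\prod_{j=1}^k\mu_j^{-1}E_{m-1}(x_j)\,E_m(x_j/2)^{2(k-j)}.$$
Since $E_m(x)\le e^x$ for $x\ge0$, telescoping gives
$$1+|f|^2\le1+\sum_j(e^{x_j}-1)\prod_{l<j}e^{x_l}=e^{x_1+\dots+x_k}.$$

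The normalizing constant of $p=t_{\nu,d}$ is
$$\frac{\Gamma(\nu/2+k)}{\pi^k\,\Gamma(\nu/2)}=(2\pi)^{-k}\prod_j\mu_j.$$
Also $\varphi=(2\pi)^{-k}e^{-\sum_j\mu_jx_j/2}$ and $(\nu+d-\mu_j)/2=k-j+1$. Put $e_m(x)=x-\log E_m(x)$. Substitution gives
$$-\log w\le\sum_{j=1}^k\big[e_{m-1}(x_j)+2(k-j)\,e_m(x_j/2)\big].$$

We have $e_m(x)=-\log\mathbb P(\mathrm{Poisson}(x)\le m)$. Hence $e_m(x)\le Ce^{-cm}$ for $0\le x\le m/2$, while $e_m(x)\le x$ for all $x\ge0$. Each $x_j$ is exponentially distributed under $\gamma$. Taking expectations and using (1) gives $\mathrm{KL}(f_*\gamma\|p)\le Ce^{-cm}$.

For the upper bound on the gap, take the largest odd $m\le n/(d-1)$. Proposition 3.1 gives the matching lower bound. ∎

### A.7 Proof of Corollary 3.7

Under $t_{\nu,d}$, the conditional law of $y_j$ given $y_{<j}$ is $t_{\nu+j-1}$ scaled by $(1+|y_{<j}|^2)^{1/2}$. An SOS layer can absorb this scale into its coefficients. The argument of Section A.5 therefore gives
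$$\mathrm{Gap}^{\rm SOS}_n(t_{\nu,d})=\sum_{j=1}^d\mathrm{Gap}_n(t_{\nu+j-1}),$$
and Theorem 3.3 proves the first claim.

For the second claim, note that the first marginal of $t_{\nu,2}$ is $t_\nu$. For each finite $\nu_j$, apply a planar spiral flow to a separate pair of Gaussian coordinates and keep its first output. A Gaussian factor is represented exactly. Marginalization cannot increase KL divergence, so the total error is at most $Ce^{-cn}$. Proposition 3.1 gives the matching lower bound. ∎
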